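\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A direct proof of the max-plus expansion of a monotone\\
probabilistic scheme for switched linear quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Po}{\mathcal P}
\newcommand{\Ha}{\mathcal H}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\uf}{\underline{f}}
\newcommand{\us}{\underline{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{#1.}\ }
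{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the Fahim-Touzi-Warin time discretization of a diffusion
control problem which switches between finitely many linear quadratic
models, the final reward being a finite maximum of concave quadratic
forms. Under monotonicity, subhomogeneity and regularity assumptions,
Akian and Fodjo (2016) expanded its solution as a supremum of such forms,
by means of a max-plus distributivity theorem. We prove the expansion
without that theorem, by a backward induction which writes down an
optimal form at each point. The scheme only needs to be well defined and
monotone. If the continuum control is absent or unconstrained, the
supremum is attained. For other control sets one monotone limit is added,
and the original index sets are recovered once the final reward is
written with at least two forms. We also reduce the proof of the
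distributivity theorem to a few lines.
\end{abstract}

\section{Introduction}\label{sec-int}

We are concerned with a diffusion in $\R^d$ which is steered, up to a
horizon $T$, by a switching control $\mu_s$ in a finite set $\M$ and by a
continuum control $u_s$ in a nonempty set $\U\subset\R^p$:
\[ d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}(\xi_s,u_s)\,dB_s
\enspace, \]
where $B$ is a $d$-dimensional Brownian motion. In mode $m$, the
controller earns a running reward $\ell^m$ and discounts at rate
$\delta^m$. The final reward is $\psi$. Maximizing the expected total
reward leads to the Hamilton-Jacobi-Bellman equation
\[ \partial_t v+\max_{m\in\M}\Ha^m(x,v,Dv,D^2v)=0,
\quad v(T,\cdot)=\psi\enspace, \]
where, the coefficients being evaluated at $(x,u)$,
\begin{align*}
\Ha^m(x,r,p,\Gamma)=\sup_{u\in\U}\Big\{&
\tfrac12\tr\big(\sigma^m(\sigma^m)\tp\Gamma\big)\\
&+f^m\cdot p-\delta^m r+\ell^m\Big\}\enspace.
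\end{align*}

In~\cite{ftw}, Fahim, Touzi and Warin discretized such equations in time
by taking expectations along an uncontrolled diffusion. For another
discretization and linear quadratic data, McEneaney, Kaise and
Han~\cite{km,mkh} expanded the value function as a supremum of quadratic
forms.

In~\cite[Theorem 2]{af}, Akian and Fodjo carried this expansion over to
the scheme of~\cite{ftw}. This is the result on which their probabilistic
max-plus algorithm is built; they later adapted the algorithm to other
schemes~\cite{af2,af3}. Their argument, the only one that we know of,
exchanges a nonlinear operator with a supremum over an infinite set. This
calls for a distributivity theorem~\cite[Theorem 4]{af}, in which nearly
optimal indices are glued along a covering of $\R^d$. It also calls for a
weight making quadratic forms bounded, and for subhomogeneity and
regularity assumptions.

Here, we replace these ingredients by two observations. First, with
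linear quadratic data the kernel of the scheme is affine in the state. If
the scheme is monotone, the kernel is also nonnegative, so it does not
depend on the state. Second, optimal indices need not be searched for. If
$\zeta(y')$ is optimal at each point $y'$ at time $t+h$, then composing
$\zeta$ with one step of the dynamics from $y$, in the best mode, gives
an optimal index at $y$ at time $t$. When $\U$ is a point or $\R^p$, the
induction thus involves no approximation and chooses only among finitely
many modes. A general $\U$ is reached by a monotone limit of finite sets.
For completeness, we also give a short proof of~\cite[Theorem 4]{af},
although we do not use it.

Both observations have antecedents. The sign of the kernel is related to
monotonicity in~\cite[Lemma 3.12]{ftw} and~\cite[Section 2.2 and Theorem
3.3]{af2}. Building the function which is active at a point from those
which are active at its successors is the classical backup of partially
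observed control~\cite{ss,porta}. It is akin to the tight and valid
selections of~\cite{act}, and the algorithm of~\cite{af} performs it on
samples. Our point is that this operation, carried out at all points at
once, proves the theorem.

\section{The scheme of Fahim, Touzi and Warin}\label{sec-ftw}

Fix $h>0$ with $T/h$ an integer, and put $\T_h=\{0,h,\ldots,T-h\}$. Let
$\Q$ be the cone of concave polynomials of degree at most $2$ on $\R^d$,
which we call concave quadratic forms. Let $\D$ be the space of Borel
functions $\R^d\to\R$ of at most exponential growth. The data are those
of~\cite[Theorem 2]{af}:

\smallskip\noindent
{\bf (A1)} For each $m$, $\delta^m$ and $\sigma^m$ are constant, $f^m$ is
affine in $(x,u)$, and $\ell^m$ is concave quadratic in $(x,u)$. The
uncontrolled diffusion has an affine drift $\uf^m$ and the volatility
$\us^m=\epsilon\sigma^m$, with $0<\epsilon\leq1$. Finally
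$\psi=\max_{z\in Z_T}g_T(\cdot,z)$, where $Z_T$ is finite and
$g_T(\cdot,z)\in\Q$.
\smallskip

Let $W$ be a centered Gaussian vector with covariance $hI$. An Euler step
of the uncontrolled diffusion sends $x$ to $S^m(x,W)$, where
\[ S^m(x,w)=x+h\uf^m(x)+\us^m w\enspace. \]
Let $\G^m$ be $\Ha^m$ minus the generator of this diffusion. The scheme
starts from $v^h(T,\cdot)=\psi$ and reads
\begin{align*}
v^h(t,x)&=\max_{m\in\M}T^m_h(v^h(t+h,\cdot))(x),\quad t\in\T_h,\\
T^m_h(\phi)(x)&=G^m_x\big(\phi(S^m(x,\cdot))\big),\\
G^m_x(\varphi)&=D^0\varphi+h\,\G^m(x,D^0\varphi,D^1\varphi,D^2\varphi)
\enspace.
\end{align*}
Here $D^i\varphi=\E[\varphi(W)\Po^i(W)]$ for $\varphi\in\D$, with the
weights of~\cite{ftw}: $\Po^0=1$,
$\Po^1(w)=h^{-1}(\us^m)^{-\mathsf T}w$ and
\[ \Po^2(w)=h^{-2}(\us^m)^{-\mathsf T}(ww\tp-hI)(\us^m)^{-1}\enspace. \]
As in~\cite{af}, the scheme is taken to be well defined: $\sigma^m$ is
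invertible, $\Ha^m$ is finite, and $v^h(t,\cdot)\in\D$.

Substituting the weights gives $G^m_x=\sup_{u\in\U}G^{m,u}_x$, with
\begin{align}
G^{m,u}_x(\varphi)={}&h\ell^m(x,u)+\E[k^m(x,u,W)\varphi(W)],
\label{Gmu}\\
k^m(x,u,w)={}&1-h\delta^m
+\frac{\epsilon^{-2}-1}{2}\Big(\frac{\|w\|^2}{h}-d\Big)\nonumber\\
&+w\cdot(\us^m)^{-1}\big(f^m(x,u)-\uf^m(x)\big)\enspace.\label{kernel}
\end{align}
What matters is that $k^m$ is polynomial in $w$ and affine in $(x,u)$.

\section{The theorem of Akian and Fodjo}\label{sec-af}

An operator $G:\D\to\R$ is called monotone if $\varphi\leq\varphi'$ a.e.\
implies $G(\varphi)\leq G(\varphi')$. It is called additively
$\alpha$-subhomogeneous if $G(\varphi+K)\leq G(\varphi)+\alpha K$ for all
constants $K>0$. With $\chi(x)=1+\|x\|^2$, the remaining assumptions
of~\cite[Theorem 2]{af} are as follows.

\smallskip\noindent
{\bf (A2)} One has
$T^m_h(\phi)(x)=\chi(x)\,\widetilde G^m_x\big((\phi/\chi)(S^m(x,\cdot))\big)$,
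where the $\widetilde G^m_x$ are monotone and additively
$(1+Ch)$-subhomogeneous for some $C\geq0$.

\smallskip\noindent
{\bf (A3)} The function $v^h/\chi$ is bounded, and Lipschitz in $x$.
\smallskip

Two conventions complete the statement. An index set $Z_t$ carries the
$\sigma$-algebra generated by $z\mapsto g_t(\cdot,z)$. Thus
$\bar z:\R^d\to Z_t$ is \emph{measurable} when the coefficients of
$g_t(\cdot,\bar z(w))$ are Borel in $w$. We call $\bar z$ \emph{bounded}
when these coefficients are bounded. Next, if $\U$ is not an affine
space, we take $Z_T$ with at least two elements. This does not restrict
$\psi$, since a dominated form may be added, and the statement can fail
otherwise (Section~\ref{sec-ex}).

\begin{theorem}[\protect{\cite[Theorem 2]{af}}]\label{th-af}
Assume (A1)--(A3). For each $t\in\T_h$, there are forms
$g_t(\cdot,z)\in\Q$, indexed by
\begin{equation}\label{Zaf}
Z_t=\M\times\{\bar z:\R^d\to Z_{t+h}\text{ measurable}\}\enspace,
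\end{equation}
such that
\begin{equation}\label{expansion}
v^h(t,x)=\sup_{z\in Z_t}g_t(x,z),\quad x\in\R^d\enspace.
\end{equation}
\end{theorem}

In~\cite{af}, (A2) and (A3) serve to apply the distributivity theorem to
$v^h/\chi$. The functions so produced are then identified as concave
quadratic forms by~\cite[Lemma 3]{af}, which is stated there without
proof. We use neither result.

\section{Propagating the optimal quadratic forms}\label{sec-main}

Of (A2) and (A3), we keep only the following immediate consequence of
(A2): for all $m$ and all bounded Lipschitz functions $\phi,\phi'$,
\begin{equation}\label{mon}
\phi\leq\phi'\implies T^m_h(\phi)\leq T^m_h(\phi')\enspace.
\end{equation}

Put $\A=\M$ if $\U$ is an affine space, for instance $\R^p$, or a point
when there is no continuum control. Otherwise, put $\A=\M\times\U$ and
$S^{m,u}=S^m$. In both cases,
\begin{equation}\label{dp}
v^h(t,x)=\sup_{a\in\A}G^a_x\big(v^h(t+h,S^a(x,\cdot))\big)\enspace.
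\end{equation}
Starting from $Z_T$ and $g_T$, define backward in time
\begin{subequations}\label{rec}
\begin{gather}
Z_t=\A\times\{\bar z:\R^d\to Z_{t+h}\text{ measurable}\},\label{recZ}\\
g_t(x,(a,\bar z))=G^a_x\big(g_{t+h}(S^a(x,\cdot),\bar z(\cdot))\big)
\enspace.\label{recg}
\end{gather}
\end{subequations}
For $\A=\M$, this is the recursion behind the algorithm of~\cite{af}. If
the argument of $G^a_x$ falls outside $\D$ for some $x$, we
read~\eqref{recg} with the constant map $\bar z(0)$ in place of $\bar z$.
This never happens when $\bar z$ is bounded.

\begin{theorem}\label{th-main}
Assume (A1) and~\eqref{mon}. Then the functions $g_t(\cdot,z)$
of~\eqref{rec} belong to $\Q$ and satisfy~\eqref{expansion}. If $\A$ is
finite, the supremum in~\eqref{expansion} is attained.
\end{theorem}

The proof relies on one lemma.

\begin{lemma}\label{lem}
Assume (A1) and~\eqref{mon}. For each $a\in\A$, there are $r^a\in\Q$ and
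a polynomial $k^a\geq0$ such that
\[ G^a_x(\varphi)=r^a(x)+\E[k^a(W)\varphi(W)],
\quad x\in\R^d,\ \varphi\in\D\enspace. \]
\end{lemma}

\begin{pf}{Proof}
Fix $m,x,u$, and let $\varphi\geq0$ be smooth with compact support. Since
$S^m(x,\cdot)$ is an affine bijection, \eqref{mon} gives, for all
$\lambda>0$,
\begin{align*}
G^m_x(0)&\geq G^m_x(-\lambda\varphi)\\
&\geq h\ell^m(x,u)-\lambda\,\E[k^m(x,u,W)\varphi(W)]\enspace.
\end{align*}
Letting $\lambda\to\infty$ shows that the expectation is nonnegative. As
$\varphi$ is arbitrary, $k^m\geq0$. A nonnegative affine function on an
affine space is constant, so $k^m$ does not depend on $x$. This settles
the case $\A=\M\times\U$, with $r^{m,u}=h\ell^m(\cdot,u)$.

If $\U$ is an affine space, $k^m$ does not depend on $u$ either, and we
take $r^m=h\sup_u\ell^m(\cdot,u)$. In affine coordinates on $\U$, write
$\ell^m(x,u)=\ell^m(x,0)+b(x)\cdot u-\frac12u\tp Ru$, with $b$ affine and
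$R$ positive semidefinite. The supremum is finite, so it is attained at
$u=R^+b(x)$, where $R^+$ is the pseudo-inverse. This point is affine in
$x$, hence $r^m\in\Q$.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{th-main}}
By the lemma, \eqref{recg} reads
\begin{multline}\label{glin}
g_t(x,(a,\bar z))=r^a(x)\\
+\E\big[k^a(W)\,g_{t+h}(S^a(x,W),\bar z(W))\big]\enspace.
\end{multline}
Suppose that all the $g_{t+h}(\cdot,z)$ belong to $\Q$ and lie below
$v^h(t+h,\cdot)$, as they do when $t+h=T$. Since $k^a\geq0$ and $S^a$ is
affine, the integrand in~\eqref{glin} belongs to $\Q$ as a function of
$x$, and then so does $g_t(\cdot,(a,\bar z))$. Since $k^a\geq0$,
\eqref{dp} also gives $g_t(\cdot,(a,\bar z))\leq v^h(t,\cdot)$. By
induction, only the inequality $\leq$ in~\eqref{expansion} remains to be
proved.

\smallskip
\emph{Finite $\A$.} Order the finite sets $Z_T$ and $\A$. We construct
bounded measurable maps $\zeta_t:\R^d\to Z_t$ such that
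\begin{equation}\label{contact}
g_t(y,\zeta_t(y))=v^h(t,y),\quad y\in\R^d\enspace.
\end{equation}
Let $\zeta_T(y)$ be the first maximizer of $g_T(y,\cdot)$. Given
$\zeta_{t+h}$, set
\begin{equation}\label{key}
z^a(y)=\big(a,\ \zeta_{t+h}(S^a(y,\cdot))\big)\in Z_t\enspace,
\end{equation}
and let $\zeta_t(y)=z^a(y)$ for the first $a$ which maximizes
$g_t(y,z^a(y))$. By~\eqref{recg}, and by~\eqref{contact} at time $t+h$,
\[ g_t(y,z^a(y))=G^a_y\big(v^h(t+h,S^a(y,\cdot))\big)\enspace, \]
so~\eqref{dp} gives~\eqref{contact} at time $t$. For the index $z^a(y)$,
the integrand in~\eqref{glin} is a polynomial in $x$ whose coefficients
are Borel in $(y,W)$ and bounded by a polynomial in $\|W\|$, uniformly in
$y$. By Fubini's theorem, each map $z^a$ is bounded and measurable, and
therefore so is $\zeta_t$.

\smallskip
\emph{Infinite $\A=\M\times\U$.} Let $(u_n)$ be dense in $\U$. Let $v_n$
solve~\eqref{dp}, with final value $\psi$, when $\A$ is replaced by
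$\A_n=\M\times\{u_1,\ldots,u_n\}$. The construction above, with $a$
restricted to $\A_n$, shows that $v_n(t,\cdot)\in\D$ and that
$v_n(t,y)=g_t(y,z)$ for some $z\in Z_t$. It is thus enough to check that
$v_n\uparrow v^h$. If this holds at time $t+h$, then by the lemma and
monotone convergence, $v_n(t,x)$ increases to the supremum in~\eqref{dp}
restricted to $\bigcup_n\A_n$. This supremum is $v^h(t,x)$,
because~\eqref{Gmu} is continuous in $u$.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{th-af}}
If $\U$ is an affine space, \eqref{recZ} is~\eqref{Zaf} and
Theorem~\ref{th-main} is the claim. Otherwise, only the labels have to be
changed. Theorem~\ref{th-main} expresses $v^h(t,\cdot)$ as the supremum
of a subset of $\Q$, which has at most the cardinality of $\R$. By
induction from $\#Z_T\geq2$, the set~\eqref{Zaf} has at least this
cardinality: for each $s\in\R$, a map taking one value on $\{w_1>s\}$ and
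another one elsewhere is measurable. So~\eqref{Zaf} can index these
forms, with repetitions.
\end{pf}

The forms in~\cite{af} are parametrized by negative definite Hessians.
Since $\E[k^a(W)]=1-h\delta^m$, formula~\eqref{glin} preserves this
property when $h\delta^m<1$ and $x\mapsto x+h\uf^m(x)$ is invertible,
hence for all small $h$. For arbitrary $h$, it is obtained by replacing
each form $q$ by the family $q-\|\cdot-y\|^2$, $y\in\R^d$, and relabeling
as above, with $\#Z_T\geq2$.

Let us stress that the useful content lies in the recursion~\eqref{rec}.
If any family of forms is accepted, and $\#Z_T\geq2$, then
Theorem~\ref{th-af} already follows from (A3), the relabeling, and a
classical fact of abstract convexity~\cite{dk}: a continuous function
$v\geq-C\chi$ is a supremum of concave quadratic forms. Indeed, if
$c<v(y)$, then $v>c$ on a ball around $y$, and
$c-n\|\cdot-y\|^2\leq-C\chi$ outside this ball for $n$ large. This form
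lies below $v$ and equals $c$ at $y$.

We finally turn to the distributivity theorem. When $v$ and the
$\phi(\cdot,z)$ are bounded and continuous, the next statement is
exactly~\cite[Theorem 4]{af}.

\begin{theorem}\label{th-dist}
Let $G:\D\to\R$ be monotone and additively $\alpha$-subhomogeneous, and
let $Z$ be a measurable space. Let $\phi:\R^d\times Z\to\R$ be
measurable, and lower semicontinuous in its first variable. Assume that
$v=\sup_{z\in Z}\phi(\cdot,z)$ belongs to $\D$, and write
$\phi^{\bar z}(w)=\phi(w,\bar z(w))$. Then
\[ G(v)=\sup_{\bar z}G(\phi^{\bar z})\enspace, \]
where $\bar z$ ranges over the measurable maps $\R^d\to Z$ such that
$v-\phi^{\bar z}$ is bounded.
\end{theorem}

\begin{pf}{Proof}
Monotonicity gives $\geq$. The open subsets $\{(w,c):c<\phi(w,z)\}$ of
$\R^{d+1}$ have the same union as countably many of them, so
$v=\sup_n\phi(\cdot,z_n)$ for some sequence $(z_n)$. Given $\eta>0$, let
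$\bar z(w)$ be the first $z_n$ with $\phi(w,z_n)>v(w)-\eta$. Then
$\bar z$ is measurable and $0\leq v-\phi^{\bar z}\leq\eta$, so
$G(v)\leq G(\phi^{\bar z})+\alpha\eta$.
\end{pf}

This last proof keeps the first-index device of~\cite{af}, but needs
neither the balls and their continuity estimates nor the continuity of
$v$. A selection cannot be avoided at this level of generality: applied
to $G(\varphi)=\operatorname{ess\,inf}\max(\varphi-v,-1)$, the theorem
returns a map $\bar z$ which is $\eta$-optimal almost everywhere. In
Theorem~\ref{th-main}, it is~\eqref{key} that removes this step.

\section{Examples}\label{sec-ex}

We first illustrate the scope of~\eqref{mon}. If $\U=\R^p$, the proof of
Lemma~\ref{lem} shows that $f^m-\uf^m$ must be constant. This restriction
is therefore already contained in (A2). For bounded $\U$, the drift can
be controlled. Take one mode, $d=1$, $\U=[-1,1]$, $\delta=0$, $\sigma=1$,
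$\uf=0$, $f(x,u)=u$ and $\epsilon^2=1/2$. Then~\eqref{kernel} becomes
\[ k(x,u,w)=\frac12-hu^2+\frac{(w+\sqrt2\,hu)^2}{2h}\enspace, \]
so~\eqref{mon} holds exactly when $h\leq1/2$.

We next show why $u$ appears in~\eqref{rec} when $\U$ is not affine. Keep
the same data, except that $f=0$ and $\epsilon=1$. Let
$\ell(x,u)=-(x-u)^2$, $\psi(x)=-x^2$ and $T=h$. Then
\begin{align*}
T_h(\phi)(x)&=\E[\phi(x+W)]-h\operatorname{dist}(x,\U)^2,\\
v^h(0,x)&=-x^2-h-h\operatorname{dist}(x,\U)^2\enspace.
\end{align*}
Assumptions (A1) and (A3) hold, and so does (A2), because
$\E[\chi(x+W)]\leq(1+h)\chi(x)$. Yet the image $v^h(0,\cdot)$ of the form
$\psi$ is not quadratic. Hence~\cite[Lemma 3]{af} does not hold for every
control set. Moreover, if $Z_T$ were a singleton, the set $Z_0$
of~\eqref{Zaf} would be one too, and~\eqref{expansion} would fail. This
explains the convention on $Z_T$ made in Section~\ref{sec-af}.

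\begin{thebibliography}{10}

\bibitem{ftw}
A.~Fahim, N.~Touzi, and X.~Warin, ``A probabilistic numerical method for
fully nonlinear parabolic PDEs,'' \emph{Ann. Appl. Probab.}, vol.~21,
no.~4, pp. 1322--1364, 2011.

\bibitem{km}
H.~Kaise and W.~M. McEneaney, ``Idempotent expansions for continuous-time
stochastic control: compact control space,'' in \emph{Proc. 49th IEEE
Conference on Decision and Control}, 2010.

\bibitem{mkh}
W.~M. McEneaney, H.~Kaise, and S.~H. Han, ``Idempotent method for
continuous-time stochastic control and complexity attenuation,'' in
\emph{Proc. 18th IFAC World Congress}, 2011, pp. 3216--3221.

\bibitem{af}
M.~Akian and E.~Fodjo, ``A probabilistic max-plus numerical method for
solving stochastic control problems,'' in \emph{Proc. 55th IEEE
Conference on Decision and Control}, 2016. Statements are numbered as in
arXiv:1605.02816.

\bibitem{af2}
M.~Akian and E.~Fodjo, ``From a monotone probabilistic scheme to a
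probabilistic max-plus algorithm for solving Hamilton-Jacobi-Bellman
equations,'' arXiv:1709.09049, 2017.

\bibitem{af3}
M.~Akian and E.~Fodjo, ``Probabilistic max-plus schemes for solving
Hamilton-Jacobi-Bellman equations,'' arXiv:1801.01780, 2018.

\bibitem{ss}
R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially
observable Markov processes over a finite horizon,'' \emph{Oper. Res.},
vol.~21, no.~5, pp. 1071--1088, 1973.

\bibitem{porta}
J.~M. Porta, N.~Vlassis, M.~T.~J. Spaan, and P.~Poupart, ``Point-based
value iteration for continuous POMDPs,'' \emph{J. Mach. Learn. Res.},
vol.~7, pp. 2329--2367, 2006.

\bibitem{act}
M.~Akian, J.-P. Chancelier, and B.~Tran, ``A stochastic algorithm for
deterministic multistage optimization problems,'' arXiv:1810.12870, 2018.

\bibitem{dk}
S.~Dolecki and S.~Kurcyusz, ``On $\Phi$-convexity in extremal problems,''
\emph{SIAM J. Control Optim.}, vol.~16, no.~2, pp. 277--300, 1978.

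\end{thebibliography}

\end{document}
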